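# Finding the Minimum in a Basin of Unknown Shape, and the Kakeya Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive minimization from point queries under two assumptions. The set where $f$ is within $r$ of its minimum has measure $O(r^s)$, and $f$ is within $O(r)$ of its minimum, on average, on nested convex sets of measure at least $r^\sigma$ and of unknown shape. Comparing these volumes suggests the error $n^{-1/(\sigma-s)}$ after $n$ queries, which is the known optimal rate for Lipschitz functions. We prove that this rate is attainable in every dimension, up to a factor $n^{o(1)}$, if and only if the Kakeya conjecture holds in every dimension. The same equivalence holds for enclosing the minimizer of a function with a convex majorant. The upper bounds for the error come from one universal algorithm. Without any conjecture, it has the optimal exponent in dimensions two and three, and error $O(n^{-0.596/(\sigma-s)})$ in all dimensions. We also show that in high dimension the number of queries can exceed the ratio of volumes by more than any polynomial in $d$ and in the logarithm of the accuracy.

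**Keywords:** global minimization, adaptive queries, level sets, Besicovitch sets

**MSC numbers:** 65K99, 68Q25, 42B25, 90C60

## 1 Introduction

Let $f$ be continuous on $\Omega:=[0,1]^d$, $d\ge2$, with minimum value $m(f)$. An algorithm chooses points $\xi_1,\dots,\xi_n$, possibly at random, and sees the value of $f$ at each before choosing the next. Its error is
$$\min_{1\le i\le n}f(\xi_i)-m(f).$$
For a class $\mathcal F$, let $E_n(\mathcal F)$ be the infimum of the errors that an algorithm can guarantee with probability $1/2$ for each $f\in\mathcal F$.

One may also want to know where the minimum is taken. Let $V_n(\mathcal F)$ be the infimum of all $V$ such that some algorithm with $n$ queries outputs a set of measure at most $V$ which, for each $f\in\mathcal F$, contains a minimizer with probability at least $1/2$.

Adaptivity helps when few points are nearly minimal, as expressed by a condition of Perevozchikov [12].

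**Level Set Condition:** *$f\in\mathcal L(s,L)$ if $|\{f\le m(f)+r\}|\le Lr^s$ for all $r>0$.*

For Lipschitz functions in $\mathcal L(s,L)$, the dyadic algorithms of Cohen, DeVore, Petrova and Wojtaszczyk [4], which build on [12, 7], have the optimal error $O(n^{-1/(d-s)})$. They also confine the minimizers to a set of measure $O(n^{-s/(d-s)})$. These rates come from comparing two volumes: one searches a set of measure $r^s$ for a cube of measure $r^d$.

A cube is a poor description of a narrow valley. Later work on unknown smoothness [11, 3] and on bounds for individual functions [2, 16] still relies on a prescribed partition or norm. Methods that learn a shape, such as [10], require the level sets themselves to be convex or of a prescribed type. We ask whether the comparison of volumes remains valid when the cube is replaced by an unknown convex set, and only the measure of the rest of the level set is controlled.

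**Basin Condition:** *$f\in\mathcal B(\sigma,M)$ if there are convex bodies $K_r\subset\Omega$, $0<r\le1$, increasing with $r$, such that*
$$|K_r|\ge r^\sigma,\qquad \frac1{|K_r|}\int_{K_r}(f-m(f))\le Mr. \tag{1.1}$$

An important subclass is $\mathcal G(\sigma,M)$. It consists of the $f$ that have a continuous convex majorant $g\ge f$ whose sets $K_r:=\{g\le m(f)+Mr\}$ satisfy $|K_r|\ge r^\sigma$, $0<r\le1$. In that case all $K_r$ contain a common minimizer of $f$.

**Remark 1.1** *Lipschitz functions belong to these classes with $\sigma=d$. More generally, suppose that at an interior minimizer $\xi$,*
$$f(x)\le m(f)+\sum_{i=1}^d|\langle u_i,x-\xi\rangle|^{p_i},\qquad p_i\ge1,$$
*for an unknown orthonormal basis $(u_i)$. Then one can take $\sigma=\sum1/p_i$. A sharp valley with a quadratic floor has $\sigma=d-1/2$.*

For $0<s<\sigma\le d$, the comparison of volumes predicts
$$E_n(\mathcal B(\sigma,M)\cap\mathcal L(s,L))\le n^{-\frac1{\sigma-s}+o(1)}, \tag{1.2}$$
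$$V_n(\mathcal G(\sigma,M)\cap\mathcal L(s,L))\le n^{-\frac s{\sigma-s}+o(1)}. \tag{1.3}$$
Neither exponent can be improved (Theorem 5.1).

A *Besicovitch set* is a bounded set containing a unit segment in every direction. Let $\kappa_d(\delta)$ be the infimum of the measures of the $\delta$-neighborhoods of such sets in $\mathbb R^d$. The *Kakeya conjecture*, in its volume (Minkowski) form, says that for every $\varepsilon>0$,
$$\kappa_d(\delta)\ge c(d,\varepsilon)\,\delta^\varepsilon,\qquad 0<\delta<1. \tag{1.4}$$

Our main result, Theorem 5.5, is the following. *Each of (1.2) and (1.3) holds for all dimensions and parameters if and only if (1.4) holds in all dimensions.* Even in a single dimension $d$, either estimate forces Besicovitch sets in $\mathbb R^d$ to have Minkowski dimension at least $d-4$. For large $d$, the best bound known to us is about $0.6\,d$ [8].

In §2 we give a core algorithm and relate its cost to Besicovitch sets. In §3 we make it universal. The theorems of Córdoba [5] and of Wang and Zahl [15] then give (1.2) and (1.3) for $d=2,3$. In every dimension, an inequality of Katz and Tao [8] applied on a random lattice gives
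$$E_n(\mathcal B(\sigma,M)\cap\mathcal L(s,L))\le Cn^{-0.596/(\sigma-s)}. \tag{1.5}$$
For the valley of Remark 1.1 with $s=\sigma$, the bound of [4] is $O(n^{-2})$, while (1.5), used for all $s<\sigma$, decays faster than any power. In §4 we show unconditionally that the comparison of volumes fails if constants are required to be polynomial in $d$. The converse half of the main result is proved in §5.

We count only queries, not the arithmetic between them. For $E_n$ on the smaller class $\mathcal G\cap\mathcal L$, we prove that the Kakeya conjecture gives the optimal exponent, but we do not know the converse.

Several geometric devices below are borrowed. The projective map exchanging directions and points was used by Tao [14]. Keleti [9] used it, along with Cartesian powers, to study the extension of line segments. The doubling of tubes in $\mathbb R^3$ is treated in [15]. We know of no earlier link between these questions and the complexity of minimization.

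Throughout, $\|\cdot\|$ is the maximum norm, $Q:=[-1,1]^d$, and $\mathcal N_\delta(A)$ is the closed $\delta$-neighborhood of $A$ in this norm. Constants $c,C$ depend only on $d$ unless we say otherwise.

## 2 A core algorithm

### 2.1 Description and analysis

We replace dyadic cubes by parallelepipeds of all shapes. We write $aP$ for the dilate of a parallelepiped $P$ about its center, and put $R:=5d^{3/2}$.

**Lemma 2.1** *For each $j\ge0$ there is a family $\mathcal P_j$ of at most $e^{C(j+1)}$ parallelepipeds $P\subset\Omega$, with $|P|\ge R^{-d}2^{-j}$, such that every convex body $K\subset\Omega$ with $|K|\ge2^{-j}$ satisfies $P\subset K\subset RP$ for some $P\in\mathcal P_j$.*

**Proof:** John's theorem gives a point $z$ and a matrix $A$ with $z+2AQ\subset K\subset z+2d^{3/2}AQ$. The entries of $A$ are bounded and $|\det A|\ge c2^{-j}$, so $\|A^{-1}\|\le C2^j$. Round the entries of $z,A$ to multiples of $c2^{-j}$, with $c$ small. The resulting $z',A'$ satisfy $\|A^{-1}(z'-z)\|\le1/2$ and $\|A^{-1}A'-I\|\le1/2$. Then $P:=z'+A'Q$ has the required properties. □

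The algorithm keeps a region $U_j$ that should contain the current basin.

**CORE(n,γ)** *Put $\ell:=\lceil\log_2n\rceil$, $N:=\lfloor n/\ell^3\rfloor$, $W:=\gamma N/\ell^3$ and $U_0:=\Omega$. Carry out the following for $j=0,\dots,\ell^2-1$.*

**STEP j:** *Query $f$ at $N$ independent uniform points of $U_j$. Say that $P\in\mathcal P_j$ passes at level $t$ if $P\subset U_j$ and at most $2\gamma N|P|/|U_j|$ of these points lie in $P\cap\{f>t\}$. The sets*
$$G_j(t):=\Omega\cap\bigcup\{RP:\ P\text{ passes at level }t\}$$
*increase with $t$ and are finite in number. Let $U_{j+1}$ be the largest of them with measure at most $W2^{-j}$. Stop if there is no such nonempty set.*

The algorithm uses only comparisons between values of $f$. Its performance is governed by the *halo* of a measurable set $S\subset\Omega$,
$$H_j(S,\gamma):=\Omega\cap\bigcup\{RP:\ P\in\mathcal P_j,\ |P\setminus S|\le\gamma|P|\}.$$

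**Theorem 2.2** *Let $f\in\mathcal B(\sigma,M)$ and $0<\gamma\le1$. Put $r_j:=2^{-j/\sigma}$, $t_j:=m(f)+R^dMr_j/\gamma$ and $S_j:=\{f\le t_j\}$. Suppose that $n\ge n_0(d)$, $W\ge1$, $k<\ell^2$ and*
$$2^j|H_j(S_j,4\gamma)|\le W,\qquad 0\le j<k. \tag{2.1}$$
*Then, with probability at least $1-1/n$,*

(i) *$K_{r_k}\subset U_k$ and $|U_k|\le2W2^{-k}$;*

(ii) *Step $k$ queries a point where $f\le m(f)+2Mr_k$.*

**Proof:** By construction $|U_j|\le2W2^{-j}$. Hence $\mu_P:=\gamma N|P|/|U_j|\ge c\ell^3$ for $P\in\mathcal P_j$. Given the earlier steps, if $P\subset U_j$, the number of new points in $P\setminus S_j$ is binomial with mean $N|P\setminus S_j|/|U_j|$. By Chernoff's inequalities, each of the following fails with probability at most $e^{-\mu_P/3}$:

- if $|P\setminus S_j|\le\gamma|P|$, then $P$ passes at level $t_j$;
- if $|P\setminus S_j|>4\gamma|P|$, then it does not.

There are at most $e^{C\ell^2}$ pairs $(j,P)$, so all these statements hold with probability at least $1-1/(2n)$.

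On this event we prove $K_{r_j}\subset U_j$ by induction. It is clear for $j=0$. Assume it for some $j<k$, and choose $P\in\mathcal P_j$ with $P\subset K_{r_j}\subset RP$. By (1.1) and Markov's inequality,
$$|P\setminus S_j|\le\gamma R^{-d}|K_{r_j}|\le\gamma|P|.$$
Therefore $K_{r_j}\subset G_j(t_j)\subset H_j(S_j,4\gamma)$. By (2.1), $U_{j+1}\supset G_j(t_j)\supset K_{r_{j+1}}$. This proves (i).

On at least half of $K_{r_k}$ we have $f\le m(f)+2Mr_k$. When (i) holds, each point of Step $k$ falls there with probability at least $1/(4W)$. Since $N/W\ge\ell^3$, (ii) follows. □

### 2.2 Halos and Besicovitch sets

Call a bounded Borel set *$\gamma$-Besicovitch* if in every direction it contains a unit segment, apart from a subset of length at most $\gamma$. Let $\kappa_d(\delta,\gamma)$ be the infimum of $|\mathcal N_\delta(B)|$ over such sets $B$.

We use two elementary facts. First, $|\mathcal N_\delta(A)|$ is comparable to $\delta^d$ times the $\delta$-covering number of $A$. It therefore grows by a bounded factor when $\delta$ is multiplied by a constant, or when a map with bounded Lipschitz constant is applied to $A$. Second, for $\delta\le1$ it grows by at most $6^d$ when $A$ is *folded*, that is, replaced by $(A+\mathbb Z^d)\cap2Q$.

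We also need an observation about segments. Put $I:=[1-1/(2R),1]$. Let $x\in RP$, $t\in I$, and let $y$ be uniform in $\frac12P$. Then $x+t(y-x)$ lies in $P$ and has density at most $4^d/|P|$. So for every measurable $A$,
$$\mathbb P\big(x+t(y-x)\notin A\big)\le4^d\,|P\setminus A|/|P|. \tag{2.2}$$

**Theorem 2.3** *There is $C_1=C_1(d)$ such that, for $0<\gamma\le1/2$ and $\delta:=\gamma2^{-j}$,*
$$\kappa_d(\delta,C_1\gamma)\,|H_j(S,\gamma)|\le C\log^2(1/\delta)\,|S|.$$

**Proof:** Let $A$ be the union of the closed grid cubes of side $\delta$ of which $S$ occupies at least half. Then $|\mathcal N_\delta(A)|\le C|S|$.

Let $P\in\mathcal P_j$ satisfy $|P\setminus S|\le\gamma|P|$. The grid cubes inside $P$ that are not part of $A$ have total measure at most $2\gamma|P|$. Those meeting $\partial P$ have total measure at most $C\delta\le C\gamma|P|$. Hence $|P\setminus A|\le C\gamma|P|$. Moreover, in (2.2) we have $\|y-x\|\ge c2^{-j}$ with probability at least $3/4$. By Fubini's theorem and Markov's inequality, each $x\in H_j(S,\gamma)$ therefore has a vector $w=y-x$ with
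$$c2^{-j}\le\|w\|\le1,\qquad |\{t\in I:\ x+tw\notin A\}|\le C\gamma. \tag{2.3}$$

For dyadic $\lambda\le1$, let $X$ be the set of $x\in H_j(S,\gamma)$ that have such a $w$ with $\lambda\le w_d=\|w\|\le2\lambda$. It is compact because $A$ is closed. Allowing other coordinates and signs, we cover the halo by $C\log(1/\delta)$ sets of this type.

Tile $\mathbb R^d$ by cubes $D$ of side $\lambda$, and put $A':=A\cap\mathcal N_{2\lambda}(D)$. The sets $\mathcal N_{\lambda\delta}(A')$ lie in $\mathcal N_\delta(A)$ and have bounded overlap. So it suffices to prove
$$\kappa_d(\delta,C_1\gamma)\,|X\cap D|\le C\log(1/\delta)\,|\mathcal N_{\lambda\delta}(A')|. \tag{2.4}$$

By scaling, take $\lambda=1$, and assume $|X\cap D|>0$. Some horizontal section $X'$ of $X\cap D$ has $(d-1)$-dimensional measure $\mu\ge|X\cap D|$. After a translation, $X'\subset[0,1]^{d-1}\times\{0\}$.

The translate of $X'$ by a uniform vector in $[-2,1]^{d-1}$ covers a given point of $[-1,1]^{d-1}$ with probability $3^{1-d}\mu$. Hence some $p\le C\log(1/\delta)/\mu$ translates cover a $\delta$-net of $[-1,1]^{d-1}$. Let $A''$ be the union of the same translates of $\mathcal N_\delta(A')$, restricted to $1/2\le x_d\le2$. For every $b\in[-1,1]^{d-1}$ there is now $w=(w',w_d)$, with $1\le w_d=\|w\|\le2$, such that $(b,0)+tw\in A''$ for all $t\in I$ outside a set of measure $C\gamma$.

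The map $\Phi(x',x_d):=(x'/x_d,1/x_d)$ is bi-Lipschitz on $[-C,C]^{d-1}\times[1/2,2]$, and
$$\Phi\big((b,0)+tw\big)=(w'/w_d,0)+(tw_d)^{-1}(b,1).$$
Thus $\Phi(A'')$ contains a segment of length $c$ in each direction $(b,1)$, apart from a subset of length $C\gamma$. Take the union of $d$ copies with permuted coordinates, and dilate it by $1/c$. The result is $C_1\gamma$-Besicovitch. Hence $\kappa_d(\delta,C_1\gamma)\le Cp\,|\mathcal N_\delta(A')|$, which is (2.4). □

Sampling cannot detect small holes, which is why $\gamma$ appears. The holes can be removed by raising the dimension.

**Lemma 2.4** *If $p$ is a positive integer and $(2\gamma)^p\le\delta<1/2$, then $\kappa_{pd}(\delta)\le C(p,d)\,\kappa_d(\delta,\gamma)$.*

**Proof:** Let $B$ be $\gamma$-Besicovitch. After folding, its segments may be taken in $2Q$. Put
$$B':=\{(x_1,\dots,x_p)\in(2Q)^p:\ x_i\in B\text{ for some }i\}.$$
Then $|\mathcal N_\delta(B')|\le C(p,d)|\mathcal N_\delta(B)|$.

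Write a Euclidean unit vector of $\mathbb R^{pd}$ as $(a_1e_1,\dots,a_pe_p)$, with unit vectors $e_i$ and $0\le a_i\le1$. Let $z_i+[0,1]e_i$ be the segment of $B$ in direction $e_i$. With $\theta_i$ independent and uniform in $[0,1/2]$, put
$$x_i(t):=z_i+(\theta_i+ta_i)e_i,\qquad 0\le t\le1/2.$$
For each $t$ we have $\mathbb P(x(t)\notin B')\le(2\gamma)^p\le\delta$. So for some choice of the $\theta_i$, the exceptional $t$ have measure at most $\delta/2$. The whole segment then lies in $\mathcal N_\delta(B')$. Hence the dilate of $\mathcal N_\delta(B')$ by $2$ is a Besicovitch set. □

### 2.3 A bound in every dimension

We use three published results.

**(a)** (Katz and Tao [8]; see also [6].) For every $\alpha>1.67513\ldots$ there are finitely many slopes $r_i\in\mathbb Q\cup\{\infty\}$, $r_i\ne-1$, such that every finite set $G$ of pairs in a real vector space satisfies
$$\#\{a-b:(a,b)\in G\}\le C(\alpha)\max_i\big(\#\{a+r_ib:(a,b)\in G\}\big)^\alpha.$$
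Here $a+\infty b$ means $b$.

**(b)** (Siegel [13].) If $\Gamma\subset\mathbb R^d$ is a Haar random lattice of covolume $\lambda$, then $\mathbb E\sum_{w\in\Gamma\setminus\{0\}}\varphi(w)=\lambda^{-1}\int\varphi$ for measurable $\varphi\ge0$.

**(c)** (Athreya and Margulis [1].) Such a lattice misses a measurable set $Y$ with probability at most $C\lambda/|Y|$.

**Theorem 2.5** *Let $\alpha:=1.676$. There is $\gamma_0(d)>0$ such that $2^j|H_j(S,\gamma_0)|\le C(2^j|S|)^\alpha$.*

**Proof:** In (a), put $x:=a-b$ and $q_i:=1/(1+r_i)$, so that $a+r_ib$ is a fixed nonzero multiple of $b+q_ix$. Substitute $b=Ty-(\min_iq_i)x$, with $T$ a large integer. We obtain rational numbers $\tau_1,\dots,\tau_k\in I$ such that, for every finite set of pairs $(x,y)$,
$$\#\{x\}\le C\max_i\big(\#\{x+\tau_i(y-x)\}\big)^\alpha. \tag{2.5}$$

Let $q$ be a common denominator of the $\tau_i$. Put $\gamma_0:=4^{-d}/(2k)$ and $H:=H_j(S,\gamma_0)$. We may assume $H\neq\emptyset$, so that $|S|\ge c2^{-j}$. By (2.2), for $x\in H$ the set
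$$Y_x:=\{y:\ x+\tau_i(y-x)\in S\text{ for all }i\}$$
has measure at least $c2^{-j}$.

Let $\Gamma$ be a random lattice of covolume $\lambda:=c'2^{-j}$. By (c), if $c'$ is small, $x+\Gamma$ meets $Y_x$ with probability at least $1/2$. Let $z$ be uniform modulo $\Gamma$, and let $\nu_1$ count the $x\in H\cap(z+\Gamma)$ for which $x+\Gamma$ meets $Y_x$. Then $\mathbb E\nu_1\ge|H|/(2\lambda)$.

For each such $x$, choose $y\in(x+\Gamma)\cap Y_x$. All the points $x+\tau_i(y-x)$ lie in $S\cap(z+\Gamma/q)$. If $\nu_2$ is the cardinality of this set, then (2.5) gives $\nu_1\le C\nu_2^\alpha$. With $\mu:=q^d|S|/\lambda\ge c$, averaging over $z$ and using (b) gives
$$\mathbb E\nu_2^2=\frac{q^d}\lambda\,\mathbb E\sum_{w\in\Gamma/q}|S\cap(S-w)|=\mu+\mu^2\le C\mu^2.$$
Since $\alpha\le2$, we conclude that $|H|/\lambda\le C\mu^\alpha$. □

## 3 A universal algorithm

The next algorithm knows only $d$ and $n$.

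**UNIV(n)** *Run* **CORE(n,γ)** *for $\gamma=2^{-1},\dots,2^{-\ell}$, and return the best point queried.*

It makes at most $\ell^3N\le n$ queries. In this section, constants may depend on all parameters other than $n$ and $f$.

**Theorem 3.1** *Let $0<s<\sigma\le d$, $\beta:=\sigma-s$ and $\varepsilon>0$, and let $n$ be sufficiently large. For each $f\in\mathcal B(\sigma,M)\cap\mathcal L(s,L)$, with probability at least $1-1/n$, the error of* **UNIV(n)** *is at most*

(i) *$C(n^{-1}\log^9n)^{1/\beta}$, if $d=2$;*

(ii) *$n^{-1/\beta+\varepsilon}$, if $d=3$;*

(iii) *$Cn^{-0.596/\beta}$, for every $d$;*

(iv) *$n^{-1/\beta+\varepsilon}$, for every $d$, if (1.4) holds in all dimensions.*

*In cases* (i), (ii) *and* (iv), *the estimate (1.3) holds as well.*

**Proof:** Given $1\le Z\le n$, let $k$ be the largest integer with $r_k^{-\beta}\le Z$. Then $2^k\le n^{\sigma/\beta}$, so $k\le C\ell<\ell^2$. The level set condition and the definition of $W$ give
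$$2^j|S_j|\le C\gamma^{-s}Z\quad(j<k),\qquad W\ge c\gamma n/\ell^6. \tag{3.1}$$

If (2.1) holds, then by Theorem 2.2 the error is at most $CZ^{-1/\beta}$. For $f\in\mathcal G(\sigma,M)$, the set $U_k$ then also contains a minimizer, and $|U_k|\le CnZ^{-\sigma/\beta}$. This gives (1.3) whenever $Z=n^{1-\eta}$ is admissible for every $\eta>0$. It remains to choose $\gamma$ and $Z$. Let $\eta>0$ be small.

(i) Córdoba's maximal estimate [5] gives $\kappa_2(\delta,1/2)\ge c/\log(1/\delta)$. Take $\gamma$ to be a small constant. Theorem 2.3 and (3.1) bound the left side of (2.1) by $C\ell^3Z$. So $Z=cn/\ell^9$ is admissible.

(ii) By [15, Theorem 1.2], a subset of $\mathbb R^3$ that contains a fixed proportion of each of $c\delta^{-2}$ unit $\delta$-tubes with $\delta$-separated directions has measure at least $\delta^{o(1)}$. Hence $\kappa_3(\delta,1/2)\ge\delta^{o(1)}$. With $\gamma$ a small constant, the left side of (2.1) is at most $n^\eta Z$. So $Z=n^{1-2\eta}$ is admissible.

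(iii) Take a constant $\gamma\le\gamma_0/4$. By Theorem 2.5, the left side of (2.1) is at most $CZ^{1.676}$. Since $0.596\cdot1.676<1$, the choice $Z=n^{0.596}$ is admissible.

(iv) Choose $\gamma$ with $n^{-\eta}/2<4C_1\gamma\le n^{-\eta}$. Put $a:=1+\sigma/\beta$, and fix an integer $p>a/\eta$. For $j<k$, Lemma 2.4 and (1.4) give
$$\kappa_d(4\gamma2^{-j},4C_1\gamma)\ge\kappa_d(n^{-a},n^{-\eta})\ge c\,\kappa_{pd}(n^{-a})\ge n^{-\eta}.$$
By Theorem 2.3, the left side of (2.1) is at most $C\ell^2n^{(s+1)\eta}Z$. So $Z=n^{1-(s+3)\eta}$ is admissible. □

## 4 The ratio of volumes in high dimensions

All our lower bounds use the following standard principle.

**Lemma 4.1** *Let $F$ be continuous, and let $f_z$ be a random element of $\mathcal F$ with $m(f_z)=0$. Suppose that*
$$\mathbb P(f_z(x)\ne F(x))\le1/(4n),\qquad x\in\Omega. \tag{4.1}$$
*Then $E_n(\mathcal F)\ge\min F$. If moreover $z$ is uniform in a cube $D$ and is the only minimizer of $f_z$, then $V_n(\mathcal F)\ge|D|/4$.*

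**Proof:** Run the algorithm on $F$. Its queries and output are independent of $z$. With probability at least $3/4$, it sees the same values on $f_z$, and then its error is at least $\min F$. An output set of measure at most $V$ therefore contains $z$ with probability at most $1/4+V/|D|$. □

One might hope to minimize a function with a convex majorant to accuracy $\varepsilon$ using a number of queries equal to the ratio of volumes times a polynomial in $d$ and $\log(1/\varepsilon)$. The next theorem rules this out. Its construction imitates a Perron tree, with a separate coordinate for each overlap.

**Theorem 4.2** *Let $k\ge2$, $q:=6k^2$, $d:=q+1$ and $\Lambda:=6\cdot2^{q-k}$. Let $\mathcal F$ consist of the continuous $f$ for which there is a convex $g$ with $0\le f\le g\le1$, $\min g=0$ and*
$$|\{f\le r\}|\le\Lambda|\{g\le r\}|,\qquad r\ge0.$$
*Then $E_n(\mathcal F)\ge2^{-10k}$ for all $n\le2^k\Lambda/24$.*

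**Proof:** After an affine change of variables, the domain is the set of $(y,t)\in[-Y,Y]^q\times[-4^k,2^k+2]$, where $Y:=2q4^k$. Let $\phi_1,\dots,\phi_q$ list the functions $1+2^{-j}t$, $j=1,\dots,2k$, each repeated $3k$ times. Note that $|\phi_i|\le4^k$. For $z\in\{-1,1\}^q$, put
$$g_z(y,t):=\max\Big\{0,\ 16^{-k}(2-t),\ \max_i|y_i-z_i\phi_i(t)|-1\Big\}.$$
Let $F$ be the second smallest of the $2^q$ numbers $g_z$, and put $f_z:=\min(F,g_z)$. At each point, $f_z\ne F$ for at most one $z$. So (4.1) holds for uniform $z$ and $n\le2^q/4=2^k\Lambda/24$.

Fix $r\ge0$. The set $\{g_z\le r\}$ lies over $t\ge2-16^kr$. Its section at $t$ is the product of the intervals with centers $z_i\phi_i(t)$ and radius $1+r$, cut to $[-Y,Y]$. The measure $a(t)$ of this section and the measure $v$ of the whole set do not depend on $z$.

Moving the center of an interval from $0$ to $\phi_i(t)$ multiplies its length by a factor in $[1-1/(2q),1]$. Hence $a(t)$ varies by at most a factor $2$.

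The union over $z$ of the sections has measure at most $2^qa(t)$. If $t\le-1$, then at least $3k$ of the $\phi_i(t)$ lie in $[0,1/2]$. For these coordinates, the union of the two intervals is at most $3/2$ times as long as either one. So for $t\le-1$ the union of the sections has measure at most
$$2^q(3/4)^{3k}a(t)\le2^{q-k}a(t).$$

**CASE $r\le4^{-k}$:** For $t>1$ all $\phi_i(t)$ exceed $1+r$, so the sections are disjoint. Thus $\{F\le r\}\subset\{t\le1\}$. In particular this set is empty for $r<16^{-k}$. The slab $|t|\le1$ carries at most $4\cdot2^{-k}v$ of the measure of $\{g_z\le r\}$.

**CASE $r>4^{-k}$:** Now $t$ ranges over an interval of length at least $4^k$. The whole slab $t\ge-1$ carries at most $2(2^k+3)4^{-k}v\le4\cdot2^{-k}v$.

In both cases $|\{F\le r\}|\le5\cdot2^{q-k}v$, and so $|\{f_z\le r\}|\le\Lambda v$. Finally $g_z\le2Y$ and $F\ge16^{-k}\ge2^{-10k}\cdot2Y$. Divide all the functions by $2Y$ and apply Lemma 4.1. □

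## 5 Optimality and the converse

In this section constants may depend on $d,s,\sigma$. We first describe a way to conceal a random function. Let $g_z$ be random, nonnegative and uniformly Lipschitz. Define
$$F(x):=\min\{r:\ \mathbb P(g_z(x)\le r)\ge1/(4n)\},\qquad f_z:=\min(F,g_z). \tag{5.1}$$
Then $F$ and $f_z$ obey the same Lipschitz bound, and (4.1) holds. By Markov's inequality, for every measurable $A$,
$$|\{F\le r\}|\le|A|+4n\,\mathbb E|\{g_z\le r\}\setminus A|. \tag{5.2}$$

**Theorem 5.1** *For $0<s<\sigma\le d$, the class $\mathcal G(\sigma,1)\cap\mathcal L(s,2^{d+1})$ has $E_n\ge cn^{-1/(\sigma-s)}$ and $V_n\ge cn^{-s/(\sigma-s)}$.*

**Proof:** Define $h$ by $2^dh^{\sigma-s}=1/(4n)$. Use (5.1) with $g_z(x):=\|x-z\|^{d/\sigma}$ and $z$ uniform in $[0,h^{s/d}]^d$. Since $\mathbb P(g_z(x)\le r)\le2^dr^\sigma h^{-s}$, we have $F\ge h$. For $h\le r\le1$, the set $\{F\le r\}$ lies in $[0,2r^{s/d}]^d$. Also $r^\sigma\le|\{g_z\le r\}|\le2^dr^\sigma$ for $r\le1$. So $f_z$ belongs to the class, and Lemma 4.1 applies. □

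**Remark 5.2** *Randomization is essential here. Answer all $n$ queries of a deterministic algorithm with the value $h:=(3^dn)^{-1/\sigma}$. For some $z\in\Omega$ we have $\|\xi_i-z\|^{d/\sigma}\ge h$ for all $i$. Lowering $\|x-z\|^{d/\sigma}$ on tiny neighborhoods of the $\xi_i$ gives a function in the class of Theorem 5.1 on which the error is $h$.*

We now turn a small Besicovitch set into a set of Nikodym type. Write points as $(y,t)\in\mathbb R^{d-1}\times\mathbb R$, and assume that
$$\kappa_d(\delta_0)<\delta_0^4\quad\text{for arbitrarily small }\delta_0. \tag{5.3}$$
Since $\kappa_d(\delta_0)\ge c\delta_0^{d-1}$, this forces $d\ge5$.

**Lemma 5.3** *Assume (5.3). For arbitrarily small $\delta$, with $\rho:=\delta^{1/d}$, there are a compact set $A\subset3Q$ with $|A|\le\delta$ and a Borel map $z\mapsto u_z\in[0,1]^{d-1}$ with the following property. For each $z=(y_0,t_0)\in Q$, all points of the tube*
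$$T_z:=\{(y,t):\ |t-t_0|\le1,\ \|y-y_0-(t-t_0)u_z\|\le\delta\}$$
*with $|t-t_0|\ge\rho$ belong to $A$.*

**Proof:** Take a Besicovitch set given by (5.3), dilate it by $4\sqrt d$, and fold it. We obtain a set $B$ with $|\mathcal N_{6\delta_0}(B)|\le C\delta_0^4$ such that, for each $b\in[0,1]^{d-1}$, there is $a(b)\in[0,1]^{d-1}$ with
$$(a(b)+\tau b,\tau)\in B,\qquad|\tau|\le1.$$

Define $\delta$ by $\delta/\rho=\delta_0$, and put $\rho':=\rho/2$. Given $z$, choose by rounding $i\in\mathbb Z$, $\nu\in\mathbb Z^{d-1}$ and $b\in[0,1]^{d-1}\cap\delta\mathbb Z^{d-1}$ with
$$|t_0-\delta i|\le\delta,\qquad\|y_0-\rho'(\nu+b)\|\le\delta.$$
Put $u_z:=a(b)$.

Let $(y,t)\in T_z$ with $|t-t_0|\ge\rho$, and set $y':=y-\rho'\nu$, $t':=t-\delta i$. Then $\rho'\le|t'|\le2$ and $\|y'-\rho'b-t'a(b)\|\le3\delta$. Dividing by $t'$ gives
$$\Psi(y',t'):=(y'/t',\rho'/t')\in\mathcal N_{6\delta_0}(B).$$
On $\rho'\le|t'|\le2$, the map $\Psi$ is injective with Jacobian $\rho'|t'|^{-d-1}\ge c\rho$. So all the points $(y',t')$ lie in one compact set of measure at most $C\delta_0^4/\rho$.

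Let $A$ be the union of its translates by the vectors $(\rho'\nu,\delta i)$ that occur, intersected with $3Q$. There are at most $C\rho^{1-d}\delta^{-1}$ such vectors. Hence, for small $\delta$,
$$|A|\le C\rho^{-d}\delta^{-1}\delta_0^4=C\delta^{2-4/d}\le\delta.$$
Since $T_z\subset3Q$, the lemma follows. □

**Theorem 5.4** *Assume (5.3).*

(i) *For every $0<s<d$ and infinitely many $n$,*
$$E_n(\mathcal B(d,6)\cap\mathcal L(s,2))\ge c\,n^{-\frac{1-s/d^2}{d-s}}.$$

(ii) *Let $\sigma=d-1/2$ and $s=d/2$. There are $L,c>0$ such that, for infinitely many $n$,*
$$V_n(\mathcal G(\sigma,32)\cap\mathcal L(s,L))\ge n^{-\frac s{\sigma-s}+c}.$$
*This remains true if the functions are required to have Lipschitz constant at most $2$.*

**Proof:** Take $\delta,\rho,A,T_z$ from Lemma 5.3, and let $z$ be uniform in $Q$.

(i) Let $T'_z$ be the part of $T_z$ where $|t-t_0|\le\delta$, and let $p_z$ be its gauge with center $z$. If $p_z(x)<2$, then $\|x-z\|\le4\delta$. Hence
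$$\mathbb P(p_z(x)<2)\le(4\delta)^d. \tag{5.4}$$

Define $h$ by $h^{d-s}=\delta^{d-1}$. Map $3Q$ onto $[0,h^{s/d}]^d$ by a homothety, and keep the same names for the images. Then
$$|A|\le6^{-d}\delta h^s,\qquad|T_z|=(h/3)^d,\qquad|T'_z|=(\rho h/3)^d.$$

Put $F_0(x):=\max(h,\|x\|^{d/s})$. Since $A$ is compact, there is a continuous $F$ with $\rho h\le F\le F_0$ that equals $\rho h$ on $A$ and equals $F_0$ outside a set of measure $\delta h^s/2$. Define
$$f_z:=\min\big(F,\ \max(\rho h\,p_z,\ p_z-1)\big).$$
Then $m(f_z)=0$. Since $F\le1$, we have $f_z=F$ wherever $p_z\ge2$.

We check the level set condition. For $r<\rho h$, we have $|\{f_z\le r\}|=(r/3)^d\le r^s$. For $r\ge\rho h$, using $\delta=\rho^d\le\rho^s$,
$$|\{f_z\le r\}|\le r^s+\delta h^s/2+(2\rho h/3)^d\le2r^s.$$

For the basin condition we use three ranges of $r$.

**CASE $r\le\rho h/3$:** Take $K_r:=\{p_z\le3r/(\rho h)\}$. It has measure $r^d$, and $f_z\le3r$ on it.

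**CASE $\rho h/3<r\le h/3$:** Take $K_r:=T_z$. We have $f_z\le h$ on $T_z$, and $f_z\le\rho h$ outside a fraction $\rho$ of it. So the average is at most $2\rho h\le6r$.

**CASE $r>h/3$:** Take $K_r:=[0,\max(h^{s/d},r)]^d$. On it, $f_z\le\max(h,r^{d/s})\le3r$.

These sets increase with $r$ and satisfy $|K_r|\ge r^d$, so $f_z\in\mathcal B(d,6)$. By (5.4), Lemma 4.1 applies with $n:=\lfloor(4\delta)^{-d}/4\rfloor$. It gives
$$E_n\ge\rho h=\delta^{\frac{d-s/d}{d-s}},$$
which proves (i).

(ii) Translate $\Omega$ so that its center is the origin, and multiply the configuration of Lemma 5.3 by $\delta$. Put $h:=\delta^2$. Now $z=(y_0,t_0)$ is uniform in $\delta Q$, and $|A|\le\delta h^s$. The scaled tube is $\{g_z\le h\}$, where
$$g_z(y,t):=\max\big(|t-t_0|^2,\ \|y-y_0-(t-t_0)u_z\|\big).$$
On $\Omega$ this function is convex, $2$-Lipschitz and at most $2$. We have $|\{g_z\le r\}|\le2^dr^\sigma$, with equality for $r\le1/16$.

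Put $h_1:=\rho^{1/\sigma}h$ and $n:=\lfloor h_1^{s-\sigma}\rfloor$, and define $F,f_z$ by (5.1). Then $f_z\in\mathcal G(\sigma,32)$. Since $\mathbb P(g_z(x)=0)=0$, we have $F>0$. So $z$ is the only minimizer of $f_z$. It remains to bound $|\{F\le r\}|$ by $Cr^s$.

**CASE $r\le h_1$:** Using (5.2) with the empty set gives the bound $Cnr^\sigma\le Cr^s$.

**CASE $h_1<r\le h$:** At most a fraction $\rho$ of each tube lies outside $A$. So (5.2) gives the bound
$$\delta h^s+Cn\rho h^\sigma\le Ch_1^s\le Cr^s.$$

**CASE $h<r\le1$:** All the sets $\{g_z\le r\}$ lie in $3\sqrt r\,Q$, which has measure $6^dr^s$.

Thus $f_z\in\mathcal L(s,L)$ with $L=L(d)$. Lemma 4.1 gives
$$V_n\ge(2\delta)^d/4\ge h^s=\rho^{-s/\sigma}h_1^s\ge c\,\rho^{-s/\sigma}n^{-s/(\sigma-s)}.$$
Since $1/\rho$ is comparable to a fixed positive power of $n$, (ii) follows. □

**Theorem 5.5** *The following statements are equivalent.*

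(i) *The Kakeya conjecture (1.4) holds in every dimension.*

(ii) *The estimate (1.2) holds for all $d\ge2$, $0<s<\sigma\le d$ and $M,L>0$.*

(iii) *The estimate (1.3) holds for all $d\ge2$, $0<s<\sigma\le d$ and $M,L>0$.*

*Moreover, if either estimate holds for all parameters in one dimension $d$, then every Besicovitch set in $\mathbb R^d$ has lower Minkowski dimension at least $d-4$.*

**Proof:** By Theorem 3.1, (i) implies (ii) and (iii). By Theorem 5.4, either estimate in dimension $d$ excludes (5.3). So $\kappa_d(\delta)\ge\delta^4$ for all small $\delta$, which proves the last assertion.

Suppose that (1.4) fails in some dimension $d_0$. Then there is $\varepsilon>0$ such that, for arbitrarily small $\delta$, some Besicovitch set $B\subset\mathbb R^{d_0}$ has $|\mathcal N_\delta(B)|<\delta^\varepsilon$. Take an integer $p\ge4/\varepsilon$. The Cartesian power $B^p$ is a Besicovitch set, and
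$$|\mathcal N_\delta(B^p)|=|\mathcal N_\delta(B)|^p<\delta^4.$$
So (5.3) holds in dimension $pd_0$, and both (ii) and (iii) fail. □
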